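# A sharp mixing threshold for the Metropolis sampler of Bayesian Huff curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the mixing time of the Metropolis sampler that Guha, Roy and Roy use to fit $K$ stochastically ordered Bernstein curves of degree $m$. For fixed $K$, a fixed $\mathrm{Beta}(b,b)$ proposal and data of bounded total precision, the number of sweeps needed from a warm start is $\exp\{(\pi^2b/6+o(1))\,m/\log m\}$. For arbitrary data whose total precision is polynomial in $m$, a positive fraction of the knots of the stationary chain stay fixed for $\exp(m^{1-\delta})$ sweeps, for every $\delta>0$. We also show that, for bounded total precision, the choice $b=1/m$ makes the same algorithm mix from a warm start in polynomial time.

**AMS 2000 subject classifications:** Primary 65C05, 60J22; secondary 62G08, 60K35.

**Keywords and phrases:** Stochastic ordering, Bernstein polynomial, Dirichlet prior, Metropolis-within-Gibbs, mixing time, bootstrap percolation.

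## 1. Introduction

We study how far the degree can be increased in the Bayesian method of Guha, Roy and Roy [6] for estimating ordered monotone curves. Their motivating example is the family of Huff curves of storm rainfall. They prove posterior consistency as the Bernstein degree $m$ grows, and they compute the estimator by updating one knot at a time with a fixed Beta proposal. We show that this computation needs almost exponentially many sweeps, and for data of bounded total precision we find the exact constant in the exponent.

Earlier work covers two neighboring situations. For one curve, no data and exact conditional draws in random order, the sampler is the adjacent walk on the simplex. Its mixing time was found in [4] for Dirichlet parameter at least one, and [10] gives spectral gap bounds for all parameters. For a single knot with its neighbors held fixed, the update is an independence sampler, whose convergence is described in [9, 11]. Comparison theorems such as those of [3] control a Metropolis-within-Gibbs chain through its one-dimensional kernels. Here the relevant one-dimensional kernels have no spectral gap, and their typical holding times are exponential in $m$. We know of no earlier quantitative result for the sampler of [6].

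The one-dimensional picture gives the wrong order. A rare group of about $\log m$ increments can grow into a mobile block, which then travels along the curves and releases every other knot. The probability of such a group determines the constant $\pi^2/6$.

Several ideas in the proof come from statistical mechanics. The lower bound adapts the intermediate scale argument of Aizenman and Lebowitz [1] and the hierarchical splitting of Holroyd [8]. The upper bound follows the mobile droplet picture for kinetically constrained models, used in [7] to obtain a sharp threshold. It combines a path argument in the manner of [5] with a weak Poincaré inequality [2, 12]. The proofs below are self-contained.

## 2. The Huff curve sampler

### 2.1. Model and prior

A *state* is an array $x=(x_{k,i})$, $1\le k\le K$, $0\le i\le m$, with $x_{k,0}=0$ and $x_{k,m}=1$. It is strictly increasing in $i$, and strictly increasing in $k$ for $0<i<m$. The pairs $(k,i)$ with $0<i<m$ are the *knots*, and $\eta_{k,i}=x_{k,i}-x_{k,i-1}$ are the *increments*. The fitted curves are
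$$F_k(t)=\sum_i x_{k,i}\,p_{i,m}(t),\qquad p_{i,m}(t)=\binom mi t^i(1-t)^{m-i}.$$

Put $\alpha=1/m$. Under $\Pi_0$, the $K$ curves have independent $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ increments. The prior $\Pi$ of [6] is $\Pi_0$ conditioned on the ordering in $k$.

The observations lie in $[0,1]$, the design points are arbitrary, and the working likelihood $\mathcal L$ is normal with specified variances. Let $\Lambda$, the *total precision*, be the sum of the inverse variances of all observations. Then
$$|\log\mathcal L(x)-\log\mathcal L(x')|\le\Lambda\max_k\|F_k-F_k'\|_\infty\le\Lambda\|x-x'\|_\infty. \tag{2.1}$$
We write $\nu$ for the posterior. In particular, $e^{-\Lambda}\Pi\le\nu\le e^{\Lambda}\Pi$.

### 2.2. Posterior computation

Given the other knots, $v=(k,i)$ ranges over the interval
$$\big(\max\{x_{k,i-1},x_{k-1,i}\},\ \min\{x_{k,i+1},x_{k+1,i}\}\big),$$
where nonexistent curves are omitted. (The maximum and minimum are interchanged in Section 8.2 of [6]. We use the interval dictated by the prior.) Let $u_v\in(0,1)$ be the relative position of $x_v$ in this interval.

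The kernel $P_v$ proposes a new $u_v$ from $\mathrm{Beta}(b,b)$ and applies the Metropolis–Hastings rule. A *sweep* $P$ updates all knots in a fixed order. The values tried in [6] are $b=1,\ 0.8$ and $0.6$.

## 3. Mixing time

For $0<\delta<1$, define
$$\rho(t)=\sup_{|f|\le1}\|P^tf-\nu f\|_{L^2(\nu)},\qquad \tau(\delta)=\min\{t:\rho(t)\le\delta\}.$$
A start is *warm* if its density with respect to $\nu$ is bounded by a constant $W$. Its total variation distance from $\nu$ after $t$ sweeps is then at most $\sqrt W\rho(t)$.

We keep $K\ge1$ fixed and let $m\to\infty$. The data may change with $m$, subject to one of the following assumptions.

- A1: $\Lambda$ is bounded.
- A2: $\Lambda\le m^A$ for a constant $A$.

Assumption A1 covers any fixed data set. Assumption A2 allows sample sizes much larger than $m$, as required by the consistency theorem of [6].

**Theorem 1.** *Fix $b>0$ and assume A1. For every $\delta\in(0,1)$,*
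$$\log\tau(\delta)=\Big(\frac{\pi^2b}{6}+o(1)\Big)\frac{m}{\log m}.$$
*Moreover, if $c<\pi^2b/6$ and the start is warm, the proportion of knots that move during the first $\exp(cm/\log m)$ sweeps tends to zero in probability.*

**Remark 1.** Since $\int_0^1p_{i,m}=1/(m+1)$, the Monte Carlo average of the curves over such a run is within $o(1)$ of the starting curves in $L^1[0,1]$, in probability. Thus the slow mixing affects the estimator itself.

**Remark 2.** For $K=1$, the lower bound holds from every starting state. Under the assumptions of Theorem 1, the total variation distance from $\nu$ tends to one, uniformly over starting states and $t\le\exp(cm/\log m)$.

A polynomial amount of data does not remove the difficulty.

**Theorem 2.** *Fix $b>0$ and $\delta\in(0,1)$, assume A2, and start the chain from $\nu$. With probability tending to one, uniformly over the data, at least $m/10$ knots of each curve do not move during the first $\exp(m^{1-\delta})$ sweeps.*

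Under A1, a change of the tuning constant does remove it.

**Theorem 3.** *If $b=1/m$, there is $c=c(K)>0$ such that, for all data and all $m\ge2$,*
$$\rho(t)\le\exp\big(-c\,e^{-3\Lambda}m^{-6K-5}\,t\big).$$

## 4. Discussion

Under the prior, the *levels* $-\alpha\log\eta_{k,i}$ behave like independent standard exponential variables. Within $e^{bpm}$ sweeps, a knot can move if its two increments have levels within about $p$ of each other. A block of $\ell$ mobile knots near level zero can form a geometric progression and reach level $p\ell$. It therefore absorbs the next knot with probability about $1-e^{-p\ell}$. Indefinite growth has probability
$$\prod_{\ell\ge1}(1-e^{-p\ell})=\exp\{-(1+o(1))\pi^2/(6p)\}.$$
There are about $m$ places to start, which suggests the threshold $p=\pi^2/(6\log m)$. The appendix makes this rigorous.

The results are asymptotic and assume exact arithmetic. They make no claim about the fits with $m\le15$ reported in [6]. We have not optimized the power in Theorem 3. Whether $b=1/m$ gives polynomial mixing under A2 remains open.

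## 5. Appendix

Constants $c,C$ do not depend on $m$. Except in the proof of Theorem 3, $m$ is taken large. A *column* is a vector $(x_{k,i})_{k\le K}$. The *edges* at a knot are its distances to its horizontal and vertical neighbors. *Reflection* is the symmetry $x_{k,i}\mapsto1-x_{K+1-k,m-i}$ of $\Pi_0$ and $\Pi$.

An *$\varepsilon$-move* changes one knot $v$, with $u_v\in[\varepsilon,1-\varepsilon]$ both before and after the change. The reverse of an $\varepsilon$-move is again an $\varepsilon$-move.

Under $\Pi_0$ we may write $\eta_{k,i}=\xi_{k,i}/\sum_j\xi_{k,j}$, with independent $\mathrm{Gamma}(\alpha)$ variables $\xi_{k,i}$. For $s,t>0$ with $s+t\le1$, we use the elementary bounds
$$1\le\Gamma(s)\le\frac1s,\qquad \frac1{B(s,t)}\ge\frac{st}{s+t},\qquad \mathbb P(\mathrm{Beta}(s,t)\le z)\le4z^s\quad(z\le\tfrac12). \tag{5.1}$$

### 5.1. Lemmas for the lower bounds

For a window between columns $i$ and $i+\ell$, where $\ell\ge2$, let
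$$U_k(j)=\frac{x_{k,i+j}-x_{k,i}}{x_{k,i+\ell}-x_{k,i}}.$$
The first lemma uses the conditioning argument of Lemmas 3 and 4 of [6], with a polynomial bound in place of their exponential one.

**Lemma 1.** *The law of $U$ under $\Pi$ is at most $C\ell^{2K}$ times its law under $\Pi_0$. In particular, $\Pi\le Cm^{2K}\Pi_0$.*

*Proof.* Under $\Pi_0$, $U$ is independent of all columns not strictly inside the window. If those columns are ordered and $U_1(j)<\dots<U_K(j)$ for $0<j<\ell$, the whole array is ordered. It suffices to show that this event for $U$ has probability at least $c\ell^{-2K}$.

The variables $U_k(\ell-1)$ and $U_k(1)/U_k(\ell-1)$ are independent, with laws $\mathrm{Beta}((\ell-1)\alpha,\alpha)$ and $\mathrm{Beta}(\alpha,(\ell-2)\alpha)$. The second equals one if $\ell=2$. By (5.1), $-\log\mathrm{Beta}(s,t)$ has density at least $e^{-sy}st/(s+t)$ at $y>0$. Hence each of the events
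$$-\alpha\ell\log U_k(\ell-1)\in(2K-2k,\,2K-2k+1),\qquad -\alpha\ell\log\frac{U_k(1)}{U_k(\ell-1)}<1$$
has probability at least $c/\ell$. Together they put the curves in disjoint, correctly ordered strips. □

Call a column $(c_k)$ *$\sigma$-separated* if $c_{k+1}-c_k\ge\sigma c_{k+1}(1-c_k)$ for all $k<K$. The vertical edges at a knot of value $z$ are then at least $\sigma z(1-z)$.

**Lemma 2.** *For $\sigma\le1/2$, the $\nu$-probability that some column is not $\sigma$-separated is at most $Cm(m+\Lambda)\sigma$.*

*Proof.* If separation fails, two vertically adjacent knots have logits differing by less than $2\sigma$. Let $E$ be this event for a given pair.

Add $kt$ to all logits on curve $k$, for each $k$. For $t\ge0$ this maps the state space injectively into itself and increases every vertical logit difference by $t$. Each increment and each coordinate derivative changes by a factor $e^{O(t)}$. By (2.1), the image of $E$ has probability at least $c\nu(E)$ when $t\le1/(m+\Lambda)$. The images for $t=0,2\sigma,4\sigma,\dots$ are disjoint, so $\nu(E)\le C(m+\Lambda)\sigma$. Sum over the pairs. □

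Given a finite path of states, cut each curve at the knots that have not moved. The resulting intervals of increments are called *runs*.

**Lemma 3.** *Consider a path of $\varepsilon$-moves starting at $x$, along which all columns are $\sigma$-separated, with $\sigma\le1$. If $\eta_{k,i}$ belongs to a run of $\ell$ increments with sum $S$, then in the initial state*
$$\eta_{k,i}\ge\varepsilon^\ell\min\{S,\sigma s/2\},\qquad s=x_{k,i}(1-x_{k,i}).$$

*Proof.* Suppose $\eta_{k,i}<\varepsilon^\ell\sigma s/2$. Traverse the path forwards and backwards repeatedly. Keep an interval of indices on curve $k$, initially $[i-1,i]$. Whenever one of its endpoints is about to move, extend it by one index on that side. After $\ell-1$ extensions it covers the run. The interval of values between its endpoints changes only at extensions, when it grows. Let $\Delta$ be the length of this interval of values.

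We claim that each extension multiplies $\Delta$ by at most $1/\varepsilon$. By induction, $\Delta<\varepsilon\sigma s/2$ before the extension. The moving knot is within $s/2$ of the initial $x_{k,i}$, so its vertical edges are at least $\sigma s/2>\Delta/\varepsilon$. Its inner increment is some $\eta\le\Delta$. Since the move is an $\varepsilon$-move, the allowed interval of the knot has length at most $\eta/\varepsilon$. Both ends of that interval are therefore horizontal neighbors, and the outer increment is at most $\eta/\varepsilon-\eta$. This proves the claim, which gives $S\le\varepsilon^{1-\ell}\eta_{k,i}$. □

From now on $p=\lambda/\log m$ for a constant $\lambda>0$. Put $h=\lceil\log^{3/4}m\rceil$ and $\omega(z)=-\log(1-e^{-z})$, so that $\int_0^\infty\omega=\pi^2/6$.

An interval of $\ell$ increments of one curve is *tight* if its levels differ by at most $p(\ell+4h)$. Single increments are *spanned*. A longer interval is *spanned* if it is tight and is the disjoint union of two spanned intervals.

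**Lemma 4.** *Fix $R>0$. A given interval of length $\ell\in[R/p,2R/p]$ is spanned with $\Pi_0$-probability at most*
$$\exp\Big\{-\frac1p\Big(\int_0^R\omega-o(1)\Big)\Big\}.$$

*Proof.* Differences of levels are differences of the independent variables $-\alpha\log\xi_{k,i}$. Such a variable is negative with probability at most $\alpha$, and has density at most $e^{-y}/\Gamma(1+\alpha)$. It therefore lies in any interval of length $z$ with probability at most $1-e^{-z}+3\alpha$.

Let $\ell\le2R/p$. By conditioning on the smallest level, the probability that $r\ge1$ given levels differ by at most $p(\ell+4h)$ is at most
$$r\exp\{-(r-1)\,\omega(p(\ell+5h))\}. \tag{5.2}$$
Let $\Omega(\ell)=\sum_{j=1}^{\ell}\omega(p(j+7h))$. This function is subadditive, because $\omega$ decreases. For $r\le\min(\ell,2h)$, the quantity (5.2) is at most
$$p^{-1}\exp\{-\Omega(\ell)+\Omega(\ell-r)\}. \tag{5.3}$$

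We prove by induction that the spanning probability is at most $p^{-N(\ell)}e^{-\Omega(\ell)}$, where $N(\ell)=\max(1,2\ell/h-1)$. For $\ell\le2h$, this is (5.3) with $r=\ell$.

For $\ell>2h$, split the spanned interval repeatedly, keeping the larger part, until at least $h$ increments have been discarded. According to whether the last discarded part is shorter than $h$, the original interval contains either

- one spanned interval whose complement has size $r\in[h,2h)$, or
- two disjoint spanned intervals, each of length at least $h$, whose union has a complement of size $r<h$.

The $r$ remaining levels differ by at most $p(\ell+4h)$. This event and the smaller spanning events are independent.

For a fixed choice of the smaller intervals, (5.3) and subadditivity give the required factor $e^{-\Omega(\ell)}$. The values of $N$ for the smaller intervals sum to at most $N(\ell)-1$. This completes the induction for any fixed sequence of choices. There are at most $2\ell^4\le p^{-5}$ choices at each step. Summing over them replaces $p^{-N(\ell)}$ by $p^{-6N(\ell)}$, so the total spanning probability is at most $p^{-6N(\ell)}e^{-\Omega(\ell)}$.

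Finally, $N(\ell)\log(1/p)=o(1/p)$. Since $ph\to0$, we also have $p\,\Omega(\ell)\ge\int_0^R\omega-o(1)$ for $\ell\ge R/p$. □

### 5.2. Lemmas for the upper bounds

Norms and inner products are those of $L^2(\nu)$. Let $\mathcal E(f)=\sum_v\langle f,(I-P_v)f\rangle$.

**Lemma 5.** *Let $b$ be fixed or equal to $\alpha$.*

*(a) $\mathcal E(f)\le(Km)^2(\|f\|^2-\|Pf\|^2)$.*

*(b) Suppose that on an event $E$, consecutive terms of the random sequence $Z_0,\dots,Z_N$ are equal or differ by an $\varepsilon$-move. If $\mathbb P(Z_j\in\cdot\,,E)\le D\nu$ for all $j$, then*
$$\mathbb E[(f(Z_0)-f(Z_N))^2;E]\le CN^2Dme^\Lambda\varepsilon^{-b}\,\mathcal E(f).$$
*If $b=\alpha$, this holds for arbitrary single-knot changes, without the factor $\varepsilon^{-b}$.*

*Proof.* Fix all knots except $v$. Let $\nu_v$ be the conditional density of $u_v$, and let $q$ be the proposal density. Accepted transitions have stationary density
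$$Q(u,u')=\min\{\nu_v(u)q(u'),\nu_v(u')q(u)\}.$$
The operator $P_v$ is positive, because
$$\iint f(u)f(u')Q(u,u')\,du\,du'=\int_0^\infty\Big(\int_{\nu_v/q>t}fq\Big)^2dt\ge0.$$

(a) Write $f_0=f$ and $f_j=P_{v_j}f_{j-1}$, ending with $Pf$. Put $e_j=\langle f_{j-1},(I-P_{v_j})f_{j-1}\rangle$. Positivity gives
$$\|f_j-f_{j-1}\|^2\le e_j\le\|f_{j-1}\|^2-\|f_j\|^2.$$
Thus $\langle f,(I-P_{v_j})f\rangle^{1/2}\le\sqrt{e_j}+\|f-f_{j-1}\|\le\sum_{l\le j}\sqrt{e_l}$. Square, apply the Cauchy–Schwarz inequality, and sum over $j$.

(b) Apart from the likelihood, $\nu_v(u)$ is proportional to $\{(u+s)(1-u+s')\}^{\alpha-1}$ for some $s,s'\ge0$. Hence $\nu_v(u')\ge e^{-\Lambda}\{u(1-u)\}^{1-\alpha}\nu_v(u)$. For $u'\in[1/3,2/3]$, it follows that
$$Q(u,u')\ge cm^{-1}e^{-\Lambda}\{u(1-u)\}^{b-\alpha}\nu_v(u).$$
Let $\bar f_v$ be the uniform average of $f$ over $u_v\in[1/3,2/3]$. Jensen's inequality gives
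$$\sum_v\int\{u_v(1-u_v)\}^{b-\alpha}(f-\bar f_v)^2\,d\nu\le Cme^\Lambda\mathcal E(f).$$
Put $g=\max_v|f-\bar f_v|\,\mathbf 1\{\varepsilon\le u_v\le1-\varepsilon\}$. Then $\|g\|^2\le Cme^\Lambda\varepsilon^{-b}\mathcal E(f)$. An $\varepsilon$-move from $x$ to $x'$ changes $f$ by at most $g(x)+g(x')$. Summing along the path proves the claim. When $b=\alpha$, omit the indicator. □

Set
$$\mu=\exp(-m/\log^7m),\qquad L=\lceil\log^4m\rceil,\qquad I_k=\frac12+\frac{k-1}{2K}+\Big[0,\frac1{4K}\Big].$$
A *trail* is an array $w_{k,j}=s_ky_{k,j}$, where $y\sim\Pi$ and the $s_k$ are uniform on $I_k$, all independent. It satisfies $w_{k,j}<1$ and
$$w_{k,j}\le\big(1-\tfrac1{4K}\big)w_{k+1,j}. \tag{5.4}$$
By Lemma 1, its increments have density at most $Cm^{2K}$ with respect to independent $\mathrm{Gamma}(\alpha)$ variables.

A random assignment of values to a set of knots, defined on some event, is *$D$-dominated* if its law on that event is at most $D$ times the corresponding marginal of $\Pi_0$.

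**Lemma 6.** *Let $V$ consist of at most one interval of knots on each curve, and let $z$ be a $D$-dominated assignment outside $V$.*

*(a) Extend $z$ to initial segments of these intervals by $z_{k,i+j}=z_{k,i}+\beta w_{k,j}$. Here $i$ is the index just before the interval, $0<\beta\le1$, and $w$ is an independent trail. On the event that each curve is increasing, the extension is $CDm^{3K}\beta^{-K}$-dominated.*

*(b) Suppose the intervals have at most $L+1$ knots. Given a $\sigma$-field that determines $z$, let the knots $v\in V$ be independent and uniform on intervals $J_v$. Restrict to the event that all increments adjacent to $V$ are at least $\exp(-m\log^4m)$, and that $|J_{(k,i)}|\ge\mu^3\eta_{k,i+1}$ for all $(k,i)\in V$. The resulting array is $D\exp(Cm/\log^3m)$-dominated.*

*The reflected statements also hold.*

*Proof.* (a) Consider $n$ new increments on one curve. Given $z$, their $\Pi_0$-density is a scaled Dirichlet marginal. By (5.1), it is at least $\alpha\Gamma(\alpha)^{-n}\prod\eta^{\alpha-1}$. The density of $n$ independent $\mathrm{Gamma}(\alpha)$ variables multiplied by $\beta$ is at most $\beta^{-1}\Gamma(\alpha)^{-n}\prod\eta^{\alpha-1}$. Multiply the ratios over the curves and include the factor $Cm^{2K}$.

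(b) For an interval of $r$ knots with adjacent increments $\eta_0,\dots,\eta_r$, the conditional $\Pi_0$-density is at least
$$\alpha^{r+1}(\min_j\eta_j)^{\alpha(r+1)}\prod_{j=1}^r\eta_j^{-1}.$$
On the stated event, the uniform density is at most $\mu^{-3r}\prod_{j=1}^r\eta_j^{-1}$. The ratio is at most $\exp(Cm/\log^3m)$. □

A *block* is a set of consecutive columns of knots. Given the values outside it, a filling of the block is *loose* if every edge at its knots is at least $\mu^2$. A *random loose filling* has independent coordinates, uniform on intervals of length at least $\mu^2$, and is always loose.

**Lemma 7.** *Let $\varepsilon=\mu^4e^{-pm}$. Consider a block of $\ell$ columns, with column $a$ on its left and column $c$ on its right. Assume $c_k-a_k\ge\mu$ for all $k$.*

*(a) If $\ell\le L+1$, the block has a random loose filling.*

*(b) Suppose that $1\le\ell\le L$, that $c$ is a $\mu$-separated column of knots, and that the following column $c'$ satisfies $c'_k-c_k\ge e^{-pm\ell}$ for all $k$. Take independent random loose fillings of the block and of the block enlarged by column $c$. They can be joined by at most $m^2$ $\varepsilon$-moves. At each step, the state is one of at most $2^{K(L+1)}$ random arrays of the kind in Lemma 6(b), and it satisfies the restrictions there.*

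*The reflected statement also holds.*

*Proof.* Two loose fillings $y,y'$ of one block can be joined as follows. Raise $y$ to $y\vee y'$ one knot at a time, treating upper and right neighbors first. Then lower it to $y'$ in the opposite order. Every edge stays at least $\mu^2$, so these are $\varepsilon$-moves. Every intermediate coordinate comes from $y$ or $y'$, which accounts for the factor $2^{K(L+1)}$.

We next define a *ramp*. Number the columns $0,1,\dots,\ell$ leftwards from $c$. Let $M$ be the least integer with $4^{-M}\le\mu e^{-pm}$. Take integers with
$$n_\ell=1,\qquad 1\le n_j-n_{j+1}\le M+1,$$
and put $d_j=\mu4^{-n_j}$. In column $j\ge1$, place the knot of curve $k$ uniformly in $c_k-d_jI_{K+1-k}$. In column $0$, use the same rule if $\mu^2(c'_k-c_k)\le2d_0$, and call this knot *captured*. Otherwise leave it at $c_k$.

Separation gives $c_{k+1}-c_k\ge\mu^2(c_k'-c_k)$. An uncaptured knot therefore stays at least $d_0$ below its upper neighbor. The spacing of the $I_k$ now gives the following bounds.

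- Every edge at a knot of column $j$ is at least $d_j/(4K)$.
- For $j<\ell$, the increment to the left of such a knot is at most $d_{j+1}$.
- The increment to the right of a randomly placed knot is at most $3d_j/\mu^2$.

For $j\ge1$, these bounds also hold if column $0$ is left untouched, and they then need no assumption beyond $c_k-a_k\ge\mu$. The *shallow* ramp, $n_j=\ell+1-j$, is thus a random loose filling. This proves (a).

Suppose one $n_j$ changes by one, so that $d_j$ changes between $d$ and $4d$. The column at scale $4d$ lies below the column at scale $d$. Redraw it one knot at a time, from the bottom when lowering and from the top when raising. Before and after its move, a moving knot has all edges at least $d/(4K)$. Its allowed interval has length at most $(4^{M+1}+12\mu^{-2})d$. These are therefore $\varepsilon$-moves.

To increase $n_j-n_{j+1}$ by one, add one successively to $n_0,n_1,\dots,n_j$. In this way the shallow ramp is joined to the *deep* ramp, $n_j=1+M(\ell-j)$.

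Now pass from the initial filling to the shallow ramp and then to the deep ramp, leaving column $0$ untouched. The deep ramp has no captured knot, because $2\mu4^{-1-M\ell}<\mu^2e^{-pm\ell}$. We may therefore return to the shallow ramp with the rule for column $0$ in force. The enlarged block is then loose, and we pass to the final filling.

The path has $O(KL^2M)\le m^2$ steps. The three bounds above and $ML=O(m\log^3m)$ give the restrictions of Lemma 6(b). □

### 5.3. Proof of Theorem 1

#### 5.3.1. The lower bound

Given $c<\pi^2b/6$, choose $\lambda>0$ with $c/b<\lambda<\pi^2/6$. Put $\varepsilon=e^{-pm}$, $\sigma=\varepsilon^{2b}$ and $T=\lfloor\exp(cm/\log m)\rfloor$. It suffices to start the chain at $x\sim\nu$.

A proposal falls outside $[\varepsilon,1-\varepsilon]$ with probability at most $C\varepsilon^b$. Each $P_v$ is reversible, so the same bound holds for an accepted move that starts outside this interval. Lemma 2 and a union bound over the updates show that, with probability $1-o(1)$,
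$$\text{up to time }T\text{ all moves are }\varepsilon\text{-moves and all columns are }\sigma\text{-separated.} \tag{5.5}$$

We first control the ends of the curves. Let $J=\lceil\log^2m\rceil$. Apply Lemma 1 and (5.1) to $x_{k,h}/x_{k,J}$ and to $x_{k,J}$. This gives
$$\nu(x_{k,h}<\varepsilon^h)\le CJ^{2K}e^{-ph^2/2}+Cm^{2K}e^{-phJ/2}=o(1).$$
Using reflection as well, we may assume that $x_{k,i}(1-x_{k,i})\ge\varepsilon^h/2$ for all $k$ and $h\le i\le m-h$.

Restrict the runs to increments with these indices. A restricted run of length $\ell$ comes from a run of length at most $\ell+2h$. By Lemma 3, each of its initial increments is at least $\varepsilon^{\ell+3h+2b}/4\ge\varepsilon^{\ell+4h}$ times the largest one. Hence it is tight in $x$. Runs grow by merging two at a time, so every restricted run is spanned in $x$.

Choose $R$ with $\int_0^R\omega>\lambda$. By Lemmas 1 and 4, a given interval with length in $[R/p,2R/p]$ is spanned with $\nu$-probability at most $m^{-1-c'}$, for some $c'>0$. There are $O(m\log m)$ such intervals. The first restricted run to reach length $R/p$ would be one of them. With probability $1-o(1)$, no restricted run reaches that length.

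On these events, a knot with $h\le i<m-h$ can move only if it lies inside a tight interval of length between $2$ and $R/p$. By Lemma 1 and (5.2), this has probability at most
$$C\sum_{2\le\ell\le R/p}\ell^{2K+2}\exp\{-(\ell-1)\,\omega(p(\ell+5h))\}.$$
Each term tends to zero and is at most $\ell^{2K+2}e^{-(\ell-1)\omega(R+1)}$. The sum tends to zero by dominated convergence. Hence the expected proportion of knots that move tends to zero.

Finally, let $f=\pm1$ according as a central knot is above or below its posterior median. Then $\nu f=0$ and $\langle f,P^Tf\rangle\to1$, so $\rho(T)\to1$.

#### 5.3.2. The upper bound

Fix $\lambda>\pi^2/6$, and put $\varepsilon=\mu^4e^{-pm}$ and $\theta=\exp(-\log^{3/2}m)$. We join a typical $x\sim\nu$ by $\varepsilon$-moves to a state independent of $x$.

*Step 1: typical states.* In the middle third of the indices, take $\lceil\log^2m\rceil$ disjoint stretches, each of length $\lfloor m/(4\log^2m)\rfloor$. With probability $1-o(1)$, the following hold.

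(i) All increments are at least $\exp(-m\log^2m)$, all values in the middle third lie in $[\theta,1-\theta]$, and all columns are $\theta$-separated.

(ii) On some stretch, every curve rises by at most $\theta^4$.

(iii) In the first half of every stretch, every curve has a *seed*. This is a sequence of consecutive increments $\eta_0,\dots,\eta_L$ with $\eta_0,\eta_1\ge\mu$ and $\eta_{\ell+1}\ge e^{-pm\ell}$ for $1\le\ell<L$.

Separation follows from Lemma 2. For the other assertions, Lemma 1 shows that it suffices to make the $\Pi_0$-probability of failure smaller than every power of $m$. For (i), use (5.1).

For (ii) and (iii), we may assume that each Gamma total lies in $[\theta,1/\theta]$. The Gamma sums over a given stretch are all at most $\theta^5$ with probability $1-o(1)$. These events are independent for different stretches, which proves (ii).

For (iii), it suffices that $\xi_0,\xi_1\ge\mu/\theta$ and $\xi_{\ell+1}\ge e^{-pm\ell}/\theta$. Since $\mathbb P(\xi\ge z)\ge1-z^\alpha-2\alpha$, this has probability at least
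$$c\log^{-14}m\prod_{\ell\ge1}(1-e^{-p\ell})\ge c\log^{-14}m\;e^{-\pi^2/(6p)}=m^{-\pi^2/(6\lambda)-o(1)}.$$
There are $m^{1-o(1)}$ disjoint trials in each half stretch, and $\pi^2/(6\lambda)<1$. This proves (iii).

*Step 2: moving a block.* Suppose a block of $L$ columns has a random loose filling. A *trip* to the right repeats two operations.

1. Enlarge the block on the right by Lemma 7.
2. Release its leftmost column at prescribed values, by running the reflected path of Lemma 7 backwards.

The prescribed values are those of Lemma 6(a), with $\beta=\mu^2$, starting from the column just before the initial block. A trip to the left is defined by reflection.

Each trip uses a new trail, and each filling uses new uniform variables. We discard the event, of probability $o(1)$, that a trail has an increment below $\frac12\exp(-m\log^2m)$. Every increment outside the block then exceeds $e^{-pmL}$. During one trip, the rise of a curve across the block never falls more than $\mu^2$ below its initial value.

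*Step 3: the path.* On the stretch in (ii), the ranges of different curves are at least $\theta^3/2$ apart. Vertical neighbors therefore do not determine the allowed intervals there. We may apply Lemma 7 to each curve separately, with $K=1$.

For each curve in turn, redraw the first knot of its seed as a random loose filling. Grow this block to $L$ knots, as (iii) permits. Then move it by a trip to the right end of the stretch. Together, the resulting blocks form a random loose filling of a common block on all $K$ curves.

Move the common block by a trip to the right end of the grid, and then by a trip to the left end.

The hypotheses of Lemma 7 hold throughout. The rise across the block starts at $2\mu$ or more and loses at most $3\mu^2$. Every column absorbed or released by the common block is $\mu$-separated, for one of three reasons:

- it is an original column, covered by (i);
- it lies in the chosen stretch or in the rightward trail, where vertical edges are at least $\theta^3/2$;
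- it belongs to the leftward trail, covered by (5.4).

The final state $H$ consists of the last trail and a shallow ramp beside it. It is independent of $x$.

*Step 4: densities.* The path has at most $m^4$ steps. Fix the stretch, the seed positions and the stage of the construction. There are polynomially many such choices. By Lemma 1 and at most $K+2$ applications of Lemma 6(a), the values outside the current blocks are $m^C\mu^{-C}$-dominated. The same is true of any subcollection of these values.

Now apply Lemmas 6(b) and 7, and sum over the choices above and over the possible sets of captured knots. Every state on the path is $\exp(Cm/\log^3m)$-dominated. On ordered arrays, $\Pi_0\le e^\Lambda\nu$. Lemma 5(b) therefore gives, uniformly over $|f|\le1$,
$$\operatorname{Var}_\nu f\le\mathbb E(f(x)-f(H))^2\le\exp\{bpm+Cm/\log^3m\}\,\mathcal E(f)+o(1).$$

Apply this to $P^sf$ for $0\le s<t$ and average. The variances decrease with $s$, and Lemma 5(a) gives $\sum_s\mathcal E(P^sf)\le(Km)^2$. Thus
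$$\rho(t)^2\le t^{-1}\exp\{(b\lambda+o(1))\,m/\log m\}+o(1).$$
Letting $\lambda$ decrease to $\pi^2/6$ completes the proof. □

### 5.4. Proof of Remark 2

Take $\varepsilon$ and $T$ as in Section 5.3.1. When $K=1$, we have $\nu_v(u)\ge c\alpha\{u(1-u)\}^{\alpha-1}$. From $u\notin[\varepsilon,1-\varepsilon]$, the probability of accepting a move is at most $q(u)/\nu_v(u)\le Cm\varepsilon^{b-\alpha}$. Hence (5.5) holds with probability $1-o(1)$ from every start $x^0$.

Section 5.3.1 provides a set $G$ with $\nu(G)\to1$ and a central knot $v$ such that no path of $\varepsilon$-moves from $G$ changes $v$. Such paths are reversible. On (5.5), the chain therefore avoids $G\cap\{x_v\ne x_v^0\}$, which has posterior probability $\nu(G)$. □

### 5.5. Proof of Theorem 2

We may assume $A\ge1$. Put $\gamma=\delta/3$ and $\ell=\lceil\log^2m\rceil$. Consider a window of length $\ell$ at distance at least $m^\gamma$ from both ends of the grid. We first prove that
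$$\text{the law of }U\text{ under }\nu\text{ is at most }m^C\text{ times its law under }\Pi_0. \tag{5.6}$$

Let $r$ be a fixed integer. If $mt(1-t)\ge m^{\gamma/2}$, Fourier inversion bounds the $r$th differences of $j\mapsto p_{j,m}(t)$ by
$$\int_{-\pi}^{\pi}|z|^re^{-cmt(1-t)z^2}\,dz\le C_rm^{-r\gamma/4}.$$
For the other $t$, the binomial tail bound makes $p_{j,m}(t)$ smaller than every power of $m$ throughout the window. By Newton's formula we can thus fix $r$ so that, on the window, $j\mapsto p_{j,m}(t)$ is within $m^{-A}/\ell$ of a polynomial of degree less than $r$, for every $t$.

Condition on the columns not strictly inside the window, and call its end columns $a$ and $a'$. Given a filling $x$, consider the polytope of weakly ordered fillings with the same $Kr$ moments $\sum_jj^lx_{k,j}$, $0\le l<r$. Let $x'$ be an extreme point. Its fitted curves are within $m^{-A}$ of those of $x$.

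Moreover, $x'$ takes at most $Kr$ values other than the $2K$ end values. Otherwise, small shifts of its level sets would give a two-sided perturbation preserving the moments.

Put $\beta=m^{-A}$. Any increasing curves of the form
$$(1-\beta)x'_{k,j}+\beta\{a_k+t_{k,j}(a'_k-a_k)\},\qquad t_{k,j}\in\Big(\frac{k-1}K,\frac kK\Big),$$
are strictly ordered in $k$. By (2.1), their likelihood is at least $e^{-2}\mathcal L(x)$. Having this form means that each $U_k$ is within $\beta/(2K)$ of a distribution function with a bounded number of jumps.

This event has $\Pi_0$-probability at least $m^{-C}$. Indeed, it is enough that the Gamma variable at each jump exceeds that jump by an amount in $(0,c\beta)$, and that the other Gamma variables in the window sum to less than $c\beta$ on each curve. These are boundedly many independent events, each of probability at least $c'\alpha\beta$. Bayes' formula now bounds the conditional posterior density at $x$ by $e^2m^C$, which proves (5.6).

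Let $\varepsilon=\exp(-m^{1-2\gamma})$, $\sigma=\varepsilon^{2b}$ and $\kappa=\varepsilon^{3m^\gamma}$. As before, (5.5) holds with probability $1-o(1)$ for $T=\lfloor\exp(m^{1-\delta})\rfloor$.

Call an increment a *wall* if it is initially at most $\kappa$ times each neighboring increment. Since $\alpha\log(1/\kappa)\to0$, the middle increment of a triple is a wall with $\Pi_0$-probability tending to $1/3$. These events are independent for disjoint triples. Hence a window has at least $\ell/12$ walls on each curve, except with $\Pi_0$-probability $Ce^{-c\ell}$.

Tile the indices between $m^\gamma$ and $m-m^\gamma$ by windows, up to a remainder shorter than $\ell$. By (5.6), all these windows have this property with $\nu$-probability $1-o(1)$.

Suppose an end knot of a wall $\eta$ moves, and stop the path at the first such move. The run containing that wall has at most $2m^\gamma$ increments. In Lemma 3 we have $S\ge\eta/\kappa$ and $s\ge\eta/(2\kappa)$. Consequently
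$$\eta\ge\varepsilon^{2m^\gamma}\frac{\sigma\eta}{4\kappa}>\eta,$$
a contradiction. Both end knots of every wall therefore stay fixed. Walls are never adjacent, so there are at least $(1/6-o(1))m$ such knots on each curve. □

### 5.6. Proof of Theorem 3

Draw $x\sim\nu$, variables $s_k$ uniform on $I_k$, and a trail $w$, all independently. Make two passes through the knots.

1. Replace $x_{k,i}$ by $s_kx_{k,i}/2$, proceeding from left to right and upwards in each column.
2. Replace the value at $(k,i)$ by $1-w_{K+1-k,m-i}/2$, proceeding from right to left and downwards in each column.

Every intermediate array is a state, and the last one is independent of $x$.

Under $\Pi_0$, the ratios $R_i=x_{k,i}/x_{k,i+1}$ are independent $\mathrm{Beta}(i\alpha,\alpha)$ variables. During the first pass, each curve differs from its initial value only in that at most one ratio is multiplied by $s_k/2$. The density of $s_kR_i/2$ at $z$ is at most
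$$Cz^{-1}\,\mathbb P(2z\le R_i\le4z).$$
For $z\le1/8$, this is at most $C$ times the density of $R_i$ at $z$. For $z>1/8$, it is at most $Cm$ times that density, by (5.1). By Lemma 1, the states in the first pass are therefore $Ce^\Lambda m^{3K}$-dominated. By the reflection of Lemma 6(a), those in the second pass are $Ce^\Lambda m^{6K}$-dominated.

Apply Lemma 5 with $b=\alpha$, $N\le2Km$ and $D=Ce^{2\Lambda}m^{6K}$. We obtain
$$\operatorname{Var}_\nu f\le Ce^{3\Lambda}m^{6K+5}\big(\operatorname{Var}_\nu f-\operatorname{Var}_\nu Pf\big),$$
where $C$ depends only on $K$. Iterating this inequality proves the theorem. □
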